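# Lower Bounds on Convex Formulations of Chance-Constrained Covariance Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance-constrained covariance steering over a horizon $N$ has an exact convex formulation with $O(N^2)$ variables and a conservative one with $O(N)$ variables. We show that, in the worst case, no formulation that couples only consecutive time steps can be both exact and of linear size. The setting is a linear Gaussian system with affine feedback, half-space chance constraints and a terminal covariance inequality. A formulation is any convex description of the standard-deviation margins that feedback can attain. For one time-invariant system with five states, every exact formulation has treewidth $\Omega(N)$, and every exact stagewise formulation has $\Omega(N^2)$ variables. Both bounds are tight, and both survive a polynomially small relative error. For time-varying systems with eleven states, stagewise formulations with a bounded number of linking variables per step must inflate the margins, in the worst case, by a power of $N$.

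## I. Introduction

Covariance control began with the steady-state theory of Hotz and Skelton [2], and its finite-horizon version was developed in continuous time in [3]. Chance constraints were added to the discrete-time problem in [4]. When the input depends on the whole disturbance history, as in [5], [6], half-space chance constraints are second-order cone constraints. The resulting program is exact, but its size is quadratic in the horizon.

A second approach keeps the covariance at each step as a variable [7], [8]. Rapakoulias and Tsiotras [1] extended it to chance constraints. Their semidefinite program has linear size and passes only one covariance matrix from each step to the next. However, the standard deviation is a concave function of the covariance, so they replace it by a tangent. Their relaxation is lossless for this conservative version of the problem.

Later work treats the square root by solving a sequence of convex programs, either in the covariance [9] or in its Cholesky factor [10]. Another exact conic treatment of linear chance constraints is given in [11]. The closest result to ours is that of Kumagai and Oguri [12], who proved that every optimal history-dependent affine policy has an equivalent memoryless realization. Thus the controller does not need quadratically many parameters. They suggest that the convexity of the chance constraints may nevertheless be due to the larger variable space [12, Sec. III-E]. We know of no earlier lower bound of this kind for covariance steering. The obstructions in [13] concern the existence of convex reformulations, and the extension complexity bounds in [14] concern 0/1 sets.

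This paper proves two limits on improvements of [1]. The first is that, for a fixed system built from a double integrator, an exact or nearly exact stagewise convex description of the attainable margins needs quadratically many variables. The second is that, if the number of variables passed between steps stays bounded, no replacement for the tangent guarantees a horizon-independent degree of conservatism over time-varying systems. Both results allow arbitrary convex constraints that depend on all the system data. Both also hold on neighborhoods of the examples, whose size depends on the horizon. These neighborhoods contain systems with invertible $A_k$ and positive definite covariances, as in [1].

The proofs reduce a formulation to a low-rank matrix, in the tradition of [15], [16]. The determinant estimate in Lemma 2 resembles the one used for the eluder dimension of linear classes [17]. Lemma 3 is a discrete form of velocity averaging [18], and the use of the Borsuk–Ulam theorem to bound a dimension is classical [19].

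## II. Problem Statement

Consider the system

$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad k=0,\dots,N-1, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and $x_0=\mu_i+\Sigma_i^{1/2}w_{-1}$. The vectors $w_k\in\mathbb R^n$ are independent and standard Gaussian, and $\Sigma_k$ is the covariance of $x_k$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm.

Stage $k$ has finitely many scalar *outputs*, each of the form $\eta=\alpha^{\mathsf T}u_k$ or $\eta=\alpha^{\mathsf T}x_{k+1}$. Let $0<\epsilon<1/2$ and $\gamma=\Phi^{-1}(1-\epsilon)$. Under affine feedback, the constraint $\mathbb P(\eta\le\beta)\ge1-\epsilon$ holds if and only if there is a *margin* $s_\eta$ with

$$\mathbb E\eta+\gamma s_\eta\le\beta,\qquad s_\eta\ge\|\eta-\mathbb E\eta\|. \tag{2}$$

The mean dynamics and the first inequality are linear. The difficulty lies in describing the margins that feedback can attain, so from now on all means are zero.

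A *policy* $\pi$ makes each $u_k$ a linear function of $w_{-1},\dots,w_{k-1}$. It is *admissible* if $\Sigma_N\preceq\Sigma_f$. Let $\sigma(\pi)$ be the vector of standard deviations of all outputs, and let

$$\mathcal S=\{s:\ s\ge\sigma(\pi)\text{ for some admissible }\pi\}.$$

We write $s_k$ for the margins of stage $k$, and $K$ for the memoryless policy $u_k=K_kx_k$.

A *formulation* is a finite system of convex constraints on $s$ and finitely many auxiliary variables. Let $\mathcal P$ be the projection of its feasible set onto $s$. For $\kappa\ge1$, the formulation is **$\kappa$-conservative** if

$$\mathcal P\subseteq\mathcal S\quad\text{and}\quad\kappa\,\sigma(K)\in\mathcal P\ \text{ for every admissible }K. \tag{3}$$

It therefore certifies only attainable margins, and it certifies the margins of every memoryless controller after inflation by $\kappa$. Every *exact* formulation, meaning one with $\mathcal P=\mathcal S$, satisfies (3) with $\kappa=1$.

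A formulation is **stagewise** if it has the form

$$(\xi_k,s_k,\xi_{k+1})\in\mathcal C_k,\qquad k=0,\dots,N-1, \tag{4}$$

where the sets $\mathcal C_k$ are convex, the *linking variables* are $\xi_k\in\mathbb R^{d_k}$, and $d_0=d_N=0$. Variables used in only one stage are projected out and are not counted.

For a general formulation, join two scalar variables by an edge if they occur in a common constraint or are margins of the same stage. The *treewidth* of the formulation is the treewidth of this graph.

Both known approaches are stagewise. With a terminal inequality, the program of [1] consists of

$$\begin{bmatrix}\Sigma_k&U_k^{\mathsf T}\\U_k&Y_k\end{bmatrix}\succeq0,\qquad \Sigma_{k+1}=\begin{bmatrix}A_k&B_k\end{bmatrix}\begin{bmatrix}\Sigma_k&U_k^{\mathsf T}\\U_k&Y_k\end{bmatrix}\begin{bmatrix}A_k&B_k\end{bmatrix}^{\mathsf T}+D_kD_k^{\mathsf T}, \tag{5}$$

the boundary conditions, and tangent upper bounds on $\sqrt{\alpha^{\mathsf T}Y_k\alpha}$ and $\sqrt{\alpha^{\mathsf T}\Sigma_{k+1}\alpha}$. Here $d_k\le n(n+1)/2$.

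Disturbance feedback instead uses the coefficient matrices $X_k,\Theta_k$ of $x_k,u_k$ with respect to $(w_{-1},\dots,w_{k-1})$. It imposes

$$X_0=\Sigma_i^{1/2},\qquad X_{k+1}=\begin{bmatrix}A_kX_k+B_k\Theta_k&D_k\end{bmatrix},\qquad X_NX_N^{\mathsf T}\preceq\Sigma_f, \tag{6}$$

with margins at least $|\Theta_k^{\mathsf T}\alpha|$ or $|X_{k+1}^{\mathsf T}\alpha|$. This formulation is exact. For fixed dimensions and a bounded number of outputs per stage, it has $O(N^2)$ variables and treewidth $O(N)$.

**Remark.** Margins can also be regarded as feedforward inputs of a problem with fixed offsets $\beta$. For each output $\eta$, add an input $u'$ with the hard bound $\mathbb P(u'\ge0)=1$, and impose $\mathbb P(\eta\le u')\ge1-\epsilon$. If $\eta$ is a state output, copy $u'$ into an added state whose terminal mean is free. The hard bound makes $u'$ deterministic. With the original means set to zero, the feasible vectors $u'/\gamma$ form exactly $\mathcal S$.

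## III. Exact and Nearly Exact Formulations

Partition the stages into two sets and write $s=(s^-,s^+)$ accordingly. We say that $\mathcal P$ *splits through $\mathbb R^d$* if there are convex sets $\mathcal C^-,\mathcal C^+$ such that

$$\mathcal P=\{s:\ (s^-,\xi)\in\mathcal C^-,\ (s^+,\xi)\in\mathcal C^+\text{ for some }\xi\in\mathbb R^d\}.$$

A stagewise formulation splits through $\mathbb R^{d_k}$ between the stages before $k$ and the remaining stages.

Fix $\kappa$ and a family $\mathcal K$ of memoryless *test policies* with $\Sigma_N\prec\Sigma_f$. Put $s_K=\kappa\sigma(K)$ and

$$\Pi=\operatorname{conv}\{s_K^-:K\in\mathcal K\}\times\operatorname{conv}\{s_K^+:K\in\mathcal K\}.$$

A pair $f=(f^-,f^+)$ of affine functions is *valid* if $f^-(s^-)\le f^+(s^+)$ on $\mathcal S\cap\Pi$. A *neighborhood* of an instance refers to the data $(A_k,B_k,D_k,\Sigma_i,\Sigma_f)$, with the horizon and the output vectors fixed.

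**Lemma 1.** *Suppose that every input coordinate is an output at every stage. Let $\mathcal F$ be a family of valid pairs and $\rho$ a positive integer. Assume that every real matrix $H$ satisfying*

$$f^-(s_K^-)\le H(f,K)\le f^+(s_K^+),\qquad f\in\mathcal F,\ K\in\mathcal K, \tag{7}$$

*has rank at least $\rho$. Then, for all instances in a neighborhood of the given one, a $\kappa$-conservative formulation can split through $\mathbb R^d$ along the given partition only if $d\ge\rho-1$.*

*Proof.* The intervals in (7) are nonempty because $s_K\in\mathcal S\cap\Pi$. Their product is compact, and the $\rho\times\rho$ minors have no common zero on it. Hence finitely many minors have no common zero, and we may assume that $\mathcal F$ and $\mathcal K$ are finite.

Suppose the conclusion fails. Then there are instances, indexed by $\nu$ and converging to the given one, with $\kappa$-conservative sets $\mathcal P^\nu$ that split through $\mathbb R^d$, where $d\le\rho-2$. For large $\nu$ all test policies are admissible. Their inflated margins $s_{K,\nu}$ therefore lie in $\mathcal P^\nu$, and they converge to $s_K$. Define $\Pi^\nu$ from these points.

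Any sequence of points of $\mathcal S^\nu\cap\Pi^\nu$ is bounded. The coefficients of the corresponding policies are also bounded, since all input coordinates are outputs. Every limit point of the sequence thus lies in $\mathcal S\cap\Pi$. Consequently, there are numbers $\delta_\nu\to0$ such that

$$f^-(s^-)-\delta_\nu\le f^+(s^+)\qquad\text{for all }f\in\mathcal F,\ s\in\mathcal P^\nu\cap\Pi^\nu. \tag{8}$$

Fix $\nu$ and choose a linking vector $\xi_K$ for each $s_{K,\nu}$. We claim that for each $f$ there is an affine function $\ell_f$ on $\mathbb R^d$ with

$$f^-(s_{K,\nu}^-)-\delta_\nu\le\ell_f(\xi_K)\le f^+(s_{K,\nu}^+)\qquad\text{for all }K.$$

Otherwise, Farkas' lemma gives probability vectors $(a_K)$ and $(b_K)$ such that $\sum a_K\xi_K=\sum b_K\xi_K$ and

$$f^-\Big(\sum a_Ks_{K,\nu}^-\Big)-\delta_\nu>f^+\Big(\sum b_Ks_{K,\nu}^+\Big).$$

By convexity of $\mathcal C^-$ and $\mathcal C^+$, the point $(\sum a_Ks_{K,\nu}^-,\sum b_Ks_{K,\nu}^+)$ lies in $\mathcal P^\nu\cap\Pi^\nu$. This contradicts (8) and proves the claim.

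The matrices $(\ell_f(\xi_K))_{f,K}$ have rank at most $d+1<\rho$ and are bounded as $\nu\to\infty$. A limit point satisfies (7) and has rank less than $\rho$, a contradiction. ∎

Now consider the time-invariant system with state $x=(r,e,q)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, input $u\in\mathbb R^2$, and dynamics

$$r_{k+1}=w_k^1,\qquad e_{k+1}=r_k\mathbf 1-u_k,\qquad q_{k+1}=\begin{bmatrix}1&1\\0&1\end{bmatrix}q_k+2u_k-r_k\mathbf 1. \tag{9}$$

Here $\mathbf 1=(1,1)^{\mathsf T}$, and superscripts on vectors denote coordinates. Take $\Sigma_i=\operatorname{diag}(1,0,0,0,0)$, so that $r_0,r_1,\dots$ are independent standard Gaussians, and take $\Sigma_f=(N^2+5)I$.

The five outputs of stage $k$ are the coordinates of $u_k$, the coordinates of $e_{k+1}$, and the position $q_{k+1}^1$. Denote their margins by $g_k\in\mathbb R^2$, $h_k\in\mathbb R^2$ and $t_k\in\mathbb R$.

**Theorem 1.** *There are absolute constants $c,T_0>0$ with the following property. Let $T,N$ be integers with $T_0\le T\le N$, and let $1\le\kappa\le\sqrt{1+T^{-10}}$. For the instance (9), and for all instances in a neighborhood depending on $N,T,\kappa$:*

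*(a) every $\kappa$-conservative stagewise formulation has $d_k\ge cT$ whenever $T/4\le k\le N-T/4$;*

*(b) every $\kappa$-conservative formulation has treewidth at least $cT$.*

Taking $T=N$ shows that (6) is optimal up to a constant factor, both in treewidth and in the number of linking variables.

**Remark.** Convexity is the only source of this bound. If the square roots are kept, (5) is an exact but nonconvex stagewise description of $\mathcal S$, with $d_k\le15$ for system (9). Counting the information that the future needs about the past therefore cannot prove Theorem 1.

The proof rests on the following dichotomy. Informally, a convex link must carry either many future standard deviations or many past noise coefficients. We write $\mathbb S^{L-1}$ for the unit sphere of $\mathbb R^L$ and put $\Delta_{ij}=j-i-\tfrac12$.

**Lemma 2.** *Let $T\ge2^{21}$, let $I\subseteq\{0,\dots,T-1\}$ have $m\ge1$ elements, and let $L\ge2$. Suppose that, for all $i,j\in I$ and $y,z\in\mathbb S^{L-1}$,*

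$$\Delta_{ij}\,y^{\mathsf T}z-T^{-2}\le H\big((i,y),(j,z)\big)\le|\Delta_{ij}|+T^{-2}. \tag{10}$$

*Then*

$$\operatorname{rank}H\ge\min\Big\{\frac m4-2,\ \frac{L-1-\log_2m}{7}\Big\}.$$

*Proof.* Let $\rho=\operatorname{rank}H$, which we may assume finite. For each $y$, define the $m\times m$ matrix

$$G^y_{ij}=H\big((i,y),(j,y)\big)-\Delta_{ij}.$$

It has rank at most $\rho+2$. By (10), its entries have magnitude at most $2T$, and those with $j>i$ have magnitude at most $T^{-2}$.

*Case 1: for some $y$, all diagonal entries of $G^y$ are at least $1/32$.* Let $\Gamma$ be the lower triangular part of $G^y$, including the diagonal. Then $\det\Gamma\ge32^{-m}$. The spectral norms of $\Gamma$ and $\Gamma-G^y$ are at most $2T^2$ and $1/T$, respectively. Thus at most $\rho+2$ singular values of $\Gamma$ exceed $1/T$. Multiplying the singular values gives

$$(T/32)^m\le(2T^3)^{\rho+2}.$$

Since $T\ge2^{21}$, it follows that $\rho+2\ge m/4$.

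*Case 2: for every $y$ there is an index $i(y)$ with $G^y_{i(y),i(y)}<1/32$.* Take a maximal subset of $\mathbb S^{L-1}$ with pairwise distances at least $1/2$. The caps of Euclidean radius $1/2$ around its points cover the sphere. By monotonicity of surface area for convex bodies, each cap has area at most that of a sphere of radius $1/2$. The subset therefore has at least $2^{L-1}$ points. Some set $Y$ of at least $2^{L-1}/m$ of them has a common index $i$.

For distinct $y,z\in Y$ we have $y^{\mathsf T}z\le7/8$. Since $\Delta_{ii}=-1/2$,

$$H\big((i,y),(i,y)\big)<-\tfrac12+\tfrac1{32},\qquad H\big((i,y),(i,z)\big)\ge-\tfrac12+\tfrac1{16}-T^{-2}.$$

Consider the submatrix with rows and columns in $\{i\}\times Y$. Its columns are at pairwise distance at least $1/40$ in the maximum norm. By (10), they lie in the unit ball of that norm, and they span a space of dimension at most $\rho$. Comparing volumes in this space gives $|Y|\le81^\rho$. Hence $7\rho\ge L-1-\log_2m$. ∎

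*Proof of Theorem 1.* We first prove the following claim. Suppose that a window of $T$ consecutive stages contains sets $W$ and $I$, each of size at least $T/10$, with all of $W$ preceding all of $I$. If $W$ and $I$ are on opposite sides of a partition, then splitting along that partition requires $d\ge cT$.

Number the window $0,\dots,T-1$, and label the sides so that $W$ belongs to $s^-$. For $j\in I$ and a unit vector $z\in\mathbb R^W$, define the test policy

$$u_l=\tfrac12(\mathbf 1+c_l)r_l,\qquad c_l=\frac{z_l}{T}\begin{bmatrix}j-l-\frac12\\-1\end{bmatrix}\quad(l\in W),$$

with $c_l=0$ at all other stages. Since $c_l\in[-1,1]^2$, the inflated margins are

$$g_l=\tfrac\kappa2(\mathbf 1+c_l),\qquad h_l=\tfrac\kappa2(\mathbf 1-c_l).$$

For $i\in I$, the position is

$$q_{i+1}^1=\sum_{l\in W}\begin{bmatrix}1&i-l\end{bmatrix}c_l\,r_l=\frac{\Delta_{ij}}T\sum_{l\in W}z_lr_l, \tag{11}$$

so $t_i=\kappa|\Delta_{ij}|/T$. The terminal covariance has trace at most $N^2+4$, and the terminal inequality is strict.

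To obtain valid pairs, take $s\in\mathcal S\cap\Pi$ and any policy $\pi$ with $\sigma(\pi)\le s$. Each stage lies on one side of the partition, so $g_l+h_l=\kappa\mathbf 1$ for every $l$. Let $u$ be a coordinate of $u_l$, and let $\theta\in[0,1]$ be the same coordinate of $g_l/\kappa$. Then $\|u\|\le\kappa\theta$ and $\|u-r_l\|\le\kappa(1-\theta)$. Therefore

$$\|u-\theta r_l\|^2=(1-\theta)\|u\|^2+\theta\|u-r_l\|^2-\theta(1-\theta)\le(\kappa^2-1)\theta(1-\theta).$$

It follows that each coordinate of $2u_l-r_l\mathbf 1$ is within $T^{-5}$, in $L^2$, of the same coordinate of $\kappa^{-1}(g_l-h_l)r_l$. The total effect of these errors on $q_{i+1}^1$ is at most

$$\sum_{l=0}^i(1+i-l)\,T^{-5}\le T^{-3}.$$

For a unit vector $y\in\mathbb R^W$, put $\zeta=\sum_{l\in W}y_lr_l$. This variable has norm one and is independent of the value of $q$ at the start of the window. Since $\mathbb E[\zeta q_{i+1}^1]\le t_i$, we obtain

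$$\frac T\kappa\sum_{l\in W}y_l\begin{bmatrix}1&i-l\end{bmatrix}(g_l-h_l)-T^{-2}\le T\,t_i. \tag{12}$$

The two sides of (12) form a valid pair, indexed by $(i,y)$. At the test policy $(j,z)$, the left side equals $\Delta_{ij}y^{\mathsf T}z-T^{-2}$. The right side equals $\kappa|\Delta_{ij}|$, which is at most $|\Delta_{ij}|+T^{-2}$. Thus (7) implies (10), and Lemmas 1 and 2 prove the claim for suitable $T_0$ and $c\le1/40$. There are finitely many partitions, so one neighborhood serves for all of them.

For (a), choose a window with at least $T/4$ stages before $k$ and at least $T/4$ stages from $k$ onward, and apply the claim.

For (b), we use the separator property of treewidth [20]. If a graph has treewidth $\mathrm{tw}$ and some vertices are marked, its vertices can be partitioned into $V_-,V_0,V_+$ so that $|V_0|\le\mathrm{tw}+1$, no edge joins $V_-$ to $V_+$, and each of $V_-,V_+$ contains at most two thirds of the marked vertices.

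We may assume $\mathrm{tw}+1\le T/20$, since otherwise (b) holds. Among the first $T$ stages, call the first $\lfloor T/2\rfloor$ early and the others late. Mark one margin of each early stage.

The margins of a stage form a clique, so they lie in $V_-\cup V_0$ or in $V_+\cup V_0$. Assign each stage to a side accordingly. The variables of each constraint also lie in one of these two sets. Hence the formulation splits through $\mathbb R^{|V_0|}$, with the variables in $V_0$ as the linking vector.

Each side has at least $\lfloor T/2\rfloor/3-T/20\ge T/10$ early stages, and one side has at least $T/4$ late stages. Let $I$ be those late stages, and let $W$ be the early stages of the other side. The claim gives $\mathrm{tw}+1\ge cT$. Decreasing $c$ and increasing $T_0$ completes the proof. ∎

## IV. Conservative Formulations

Theorem 1 leaves open whether a program with the structure of (5) could always be accurate within a fixed factor, such as two. The next result rules this out.

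**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d\ge1$ be an integer, let $\kappa\ge1$, and let $N\ge(2\kappa d)^{Cd}$. There is a time-varying instance with horizon $N$, $n=11$, $p=5$ and at most six outputs per stage, for which every $\kappa$-conservative stagewise formulation has $d_k\ge d$ for at least $N/2$ values of $k$. The same holds for all instances in a neighborhood of it.*

In particular, a method that always uses fewer than $d$ linking variables per step cannot guarantee any factor $\kappa$ with

$$1\le\kappa\le\frac{N^{1/(Cd)}}{2d}.$$

For large $\kappa$, the margins no longer determine the gains, so a different argument is needed. We show that a small link would produce functions with a kink like that of $|a^{\mathsf T}b|$, for many directions $a$. The next lemma shows that a low-dimensional function space cannot have so many kinks.

For a positive integer $Q$, put

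$$\mathcal A=\Big\{(\alpha,1):\alpha\in\{0,\tfrac1Q,\dots,\tfrac{Q-1}Q\}^4\Big\},\qquad m=|\mathcal A|=Q^4,\qquad\mathcal B=[0,1]^4\times[-5,1].$$

For $0<2h<\tau\le1/2$, let $\phi$ be the uniform probability density on $[-h,h]$, and define

$$\psi(t)=\phi(t-\tau)+\phi(t+\tau)-2\phi(t),\qquad\psi_a(b)=\psi(a^{\mathsf T}b).$$

For $a\in\mathcal A$ and $|t|\le\tau$, integration in the last coordinate shows that $\phi(a^{\mathsf T}b-t)$ is a probability density on $\mathcal B$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, if $m\ge1/(h\tau^3)$, every orthogonal projection $P$ of rank at most $L$ in $L^2(\mathcal B)$ satisfies*

$$\frac1m\sum_{a\in\mathcal A}\|P\psi_a\|^2\le C_0L\tau^3.$$

*Proof.* Let $v\in\mathbb R^{\mathcal A}$. Plancherel's theorem in the last coordinate gives

$$\Big\|\sum_av_a\psi_a\Big\|^2\le\frac1{2\pi}\int_{\mathbb R}|\hat\psi(\omega)|^2\int_{[0,1]^4}\Big|\sum_{a=(\alpha,1)}v_ae^{\mathrm i\omega\alpha^{\mathsf T}b'}\Big|^2db'\,d\omega.$$

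For $\omega\ne0$, the exponentials have period $\Lambda=2\pi Q/|\omega|$ in each coordinate and are orthogonal over a period cell. Covering $[0,1]^4$ by such cells bounds the inner integral by

$$(1+\Lambda)^4|v|^2\le8(1+\Lambda^4)|v|^2.$$

We have $\int\psi^2=3/h$ and $|\hat\psi(\omega)|\le\min\{\tau^2\omega^2,4\}$. The latter bound gives

$$\int_{\mathbb R}|\hat\psi(\omega)|^2\omega^{-4}\,d\omega\le\frac{16}3\tau^3.$$

Hence the squared norm of the operator $v\mapsto\sum_av_a\psi_a$ is at most

$$\frac{24}h+\frac{128}3(2\pi)^3m\tau^3\le C_0m\tau^3.$$

Its adjoint has the same norm. Applying the adjoint to an orthonormal basis of the range of $P$ and summing proves the lemma. ∎

*Proof of Theorem 2.* Put $L=d+1$, $\lambda=\kappa\sqrt L$ and $\delta=1/(12\lambda)$. Choose a finite set $Z\subset\mathbb S^{L-1}$ such that every point of the sphere is at distance less than $\delta$ from $Z$. A maximal $\delta$-separated set has this property and satisfies

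$$|Z|\le(1+2/\delta)^L\le(25\lambda)^L.$$

Set

$$\tau=\frac1{300\,C_0\lambda^2L|Z|},\qquad h=\delta\tau,\qquad Q=\big\lceil\delta^{-1/4}/\tau\big\rceil. \tag{13}$$

Then $m\ge1/(h\tau^3)$, so Lemma 3 applies.

*The instance.* The state is $(r,e,q)\in\mathbb R\times\mathbb R^5\times\mathbb R^5$ and starts at zero. The five input coordinates are outputs at every stage. A state coordinate stays unchanged unless an update is specified, and an *idle* stage has no updates. The horizon begins with $L$ blocks. Block $l$ consists of:

1. a stage that replaces $r$ by a fresh standard Gaussian $r^{(l)}$;
2. a stage with input $u^{(l)}$ that sets $e\leftarrow u^{(l)}$ and $q\leftarrow q+u^{(l)}$;
3. for each $(a,y)\in\mathcal A\times Z$, an idle stage with state output $a^{\mathsf T}e-\tau y_lr$ and margin $s_{l,a,y}$.

The horizon ends with one idle stage for each $a\in\mathcal A$, with state output $a^{\mathsf T}q$ and margin $s_a$.

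These stages number $N_0=L(2+m|Z|)+m$. By (13), $N_0=O(\lambda^9L^5|Z|^5)$, so $2N_0\le(2\kappa d)^{Cd}$ for an absolute $C$. Insert $N-N_0\ge N/2$ idle stages between the blocks and the final $m$ stages. Fix any cut in this stretch, with $s^-$ denoting the earlier margins.

*The rank problem.* Choose a finite set $\mathcal B_0\subset\mathcal B$ and a measurable rounding map $b\mapsto[b]\in\mathcal B_0$ with $|a^{\mathsf T}(b-[b])|\le h$ for all $a\in\mathcal A$. For $(b,z)\in\mathcal B_0\times Z$, the test policy uses $u^{(l)}=z_l\,b\,r^{(l)}$ and zero input at all other stages. Take $\Sigma_f$ large enough that every test policy satisfies the terminal inequality strictly.

Under any policy, the final value of $q$ is $\sum_lu^{(l)}$. Since $\|\sum_ly_lr^{(l)}\|=1$, the triangle inequality gives

$$\tau-\sum_ls_{l,a,y}\le s_a\qquad\text{on }\mathcal S.$$

Use these valid pairs, indexed by $(a,y)$. At the test policy $(b,z)$, the inflated margins are $s_{l,a,y}=\kappa|z_la^{\mathsf T}b-\tau y_l|$ and $s_a=\kappa|a^{\mathsf T}b|$. By the Cauchy–Schwarz inequality, (7) implies

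$$\tau-\lambda\,\big|(a^{\mathsf T}b)z-\tau y\big|\le H\big((a,y),(b,z)\big)\le\kappa|a^{\mathsf T}b|. \tag{14}$$

By Lemma 1, it suffices to show that every such $H$ has rank at least $L$. Suppose instead that its rank is at most $L-1$.

*A direction without a kink.* For $z\in Z$, let $P_z$ project $L^2(\mathcal B)$ onto the span of the functions $b\mapsto H(f,([b],z))$, where $f$ ranges over all rows. Each $P_z$ has rank less than $L$. Summing Lemma 3 over $z$, we find one $a\in\mathcal A$ with

$$\sum_{z\in Z}\|P_z\psi_a\|^2\le C_0L|Z|\tau^3=\frac{\tau^2}{300\lambda^2}.$$

Fix this $a$. All inner products between $\mathcal A$ and $\mathcal B$ have magnitude at most $5$, so (14) bounds the entries of $H$ in magnitude by $6\lambda$. The volume of $\mathcal B$ is $6$. Thus every convex combination $F$ of rows of $H$ satisfies, for all $z\in Z$,

$$\int_{\mathcal B}F([b],z)\,\psi_a(b)\,db\le6\sqrt6\,\lambda\,\|P_z\psi_a\|<\tau. \tag{15}$$

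*A kink in that direction.* For $\theta\in\mathbb S^{L-1}$, let $F_\theta$ be the convex combination of the rows $(a,y)$, $y\in Z$, with weights proportional to $\max\{\delta-|\theta-y|,0\}$. This defines a continuous map from $\mathbb S^{L-1}$ to the row space of $H$.

The Borsuk–Ulam theorem states that every continuous map $\mathbb S^{L-1}\to\mathbb R^{L-1}$ takes the same value at some pair of antipodal points. Hence there is a $\theta$ with $F_\theta=F_{-\theta}=:F$. Choose $z\in Z$ with $|z-\theta|<\delta$.

Fix a sign $\varsigma\in\{1,-1\}$ and suppose that $|a^{\mathsf T}b-\varsigma\tau|\le h$. Every row $(a,y)$ used in $F_{\varsigma\theta}$ has $|y-\varsigma z|<2\delta$, so

$$\big|(a^{\mathsf T}[b])z-\tau y\big|\le2h+2\delta\tau=4\delta\tau.$$

The lower bound in (14) gives $F([b],z)\ge2\tau/3$. If instead $|a^{\mathsf T}b|\le h$, the upper bound gives $F([b],z)\le2\kappa h\le\tau/6$. Integrating against the three densities that make up $\psi_a$ yields

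$$\int_{\mathcal B}F([b],z)\,\psi_a(b)\,db\ge\frac{2\tau}3+\frac{2\tau}3-\frac{\tau}3=\tau.$$

This contradicts (15). Therefore $d_k\ge L-1=d$ at the chosen cut. Intersecting the neighborhoods for the finitely many cuts completes the proof. ∎

## V. Size Comparison and Scope

Table I collects the consequences for stagewise formulations, for large $N$. The second row follows from Theorem 1 with $T=\min\{N,\lfloor(3\delta)^{-1/10}\rfloor\}$. The third follows from Theorem 2 with $d$ of order $\log N/\log\log N$.

**Table I.** Worst-case total number of linking variables.

| Margin factor $\kappa$ | Instances | Lower bound | Upper bound from (6) |
|---|---|---|---|
| $1$ | system (9) | $\Omega(N^2)$ | $O(N^2)$ |
| $1+\delta$, with $\delta$ small | system (9) | $\Omega(N\min\{N,\delta^{-1/10}\})$ | $O(N^2)$ |
| any fixed constant | time-varying, $n=11$, $p=5$ | $\Omega(N\log N/\log\log N)$ | $O(N^2)$ |

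The first row determines the order of growth for exact formulations. The second shows that, over long horizons, the cost of accuracy is at least a power of $1/\delta$. By comparison, second-order cones have polyhedral approximations whose size is logarithmic in $1/\delta$ [21]. The third shows that no stagewise formulation of linear size has a uniform approximation factor. This covers every choice of linearization points in [1], and every refinement that adds a bounded number of linking variables per step.

These bounds concern a single convex description of the attainable margins under a terminal covariance inequality. They do not bound the running time of iterative methods such as [9], [10] for a given cost. For formulations that are not stagewise, we bound the treewidth but not the number of variables. The neighborhoods in both theorems may shrink with $N$, so the results do not cover families whose noise is uniformly well conditioned. We do not claim that the last two rows of Table I are tight.
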